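\documentclass[onecolumn,aps,nofootinbib,tightenlines,notitlepage,11pt,pra]{revtex4-1}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\Large A short proof of the equivalence of partial and global smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial smoothing restricts the optimization in a smooth entropy to nearby states that respect one marginal of the given state. Anshu, Berta, Jain and Tomamichel showed that, for finite-dimensional systems and the purified distance, this restriction changes the smooth max-information and conditional min-entropy by at most a dimension-independent term, provided that the smoothing parameter is increased from $\eps$ to $2\eps+\delta\leq1$. We give a short proof of their result, based on one explicit local operator and the Cauchy--Schwarz inequality. The proof also improves the statement. For $0<\eps<1$, every smoothing parameter above $\eps\sqrt{2-\eps^2}$ admits a dimension-independent correction term, and an example shows that no parameter below this value does.
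\end{abstract}

\maketitle


\section{Introduction}

Smooth entropies measure the resources needed for a single run of an information-processing task (see~\cite{book} for background). Two basic examples are the smooth conditional min-entropy~\cite{renner} and the smooth max-information~\cite{bcr}. Since a protocol cannot act on an adversary or on a reference system, Anshu, Berta, Jain and Tomamichel~\cite{abjt} proposed to constrain the corresponding marginal while smoothing. The resulting measures characterize one-shot privacy amplification and state merging. Their refined asymptotics have since been studied in~\cite{ar,by,ll}.

The link to the standard measures is the equivalence theorem of~\cite[Thms.~2 and~3]{abjt}. For a finite-dimensional state $\rho_{AB}$, $\eps\geq0$, $\delta>0$ and $2\eps+\delta\leq1$, it states that
\begin{align}
I_{\max}^{2\eps+\delta,P}(\dot A;B)_\rho&\leq I_{\max}^{\eps,P}(A;B)_\rho+\log\frac{8+\delta^2}{\delta^2}\,,\label{eq:old-I}\\
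H_{\min}^{2\eps+\delta,P}(A|\dot B)_\rho&\geq H_{\min}^{\eps,P}(A|B)_\rho-\log\frac{8+\delta^2}{\delta^2}\,,\label{eq:old-H}
\end{align}
where $P$ is the purified distance and the dot marks the constrained system. The proof in~\cite{abjt} truncates the smoothed state with a spectral projector, corrects its marginal through a polar decomposition, and adds a product term. The error is then controlled by concavity of the fidelity, a computation with purifications, a gentle measurement lemma and two triangle inequalities. A close variant appears in~\cite[App.~15.B]{klw}, and we do not know of a simpler argument in the literature.

This note contributes the following.
\begin{itemize}
\item We prove Eqs.~\eqref{eq:old-I} and~\eqref{eq:old-H} together. The truncation and the correction are replaced by one operator, the solution of a linear equation, and the error analysis by one application of the Cauchy--Schwarz inequality. From quantum information theory we use only Uhlmann's theorem and the monotonicity of the fidelity in the operator order.
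\item The same proof replaces $2\eps+\delta$ by $\sqrt{2\eps^2+\delta^2}$ and the constant $8$ by $2$. More precisely, for $0<\eps<1$, any smoothing parameter above $\eps\sqrt{2-\eps^2}$ can be reached with a dimension-independent correction term.
\item We show that this threshold cannot be lowered, for either measure.
\end{itemize}

The plan of applying a local operator and then adding a product term is that of~\cite{abjt}. It goes back to~\cite{tssr,cbr}, where related variants of smooth entropies are compared. Other local operators used for smoothing include those of~\cite{dr,rld}, and regularization by a small admixture is used, for example, in~\cite{md}. Our operator is the ridge regression formula of statistics~\cite{hk}, applied to a pair of purifications. The way in which the fidelity gets squared is familiar from the analysis of near-optimal recovery maps by Barnum and Knill~\cite{bk}; see~\cite{sjlr} for a recent bound of this type for a different problem. To our knowledge, Lem.~\ref{lem:filter} below and its application are new.

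Section~\ref{sec:def} fixes the definitions, and Section~\ref{sec:equi} contains the proof and the example. The classical trace-distance bounds of~\cite[Thm.~1]{abjt} are a separate result. For completeness we treat them in Appendix~\ref{app:classical}.


\section{Definitions and basic properties}\label{sec:def}

\subsection{Basic notation}

All systems are finite-dimensional and logarithms are binary. We write $\cS_\circ(A)$ and $\cS_\bullet(A)$ for the positive semi-definite operators on $A$ of trace one and of trace at most one, respectively. Inverses are taken on the support, and identity factors are often omitted.

The fidelity of positive semi-definite operators is $F(\rho,\tau):=\|\sqrt\rho\sqrt\tau\|_1$. In every distance below the first argument $\rho$ is normalized and the second is sub-normalized. The purified distance is then $P(\rho,\tau)=\sqrt{1-F(\rho,\tau)^2}$. We use two standard facts.
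\begin{enumerate}
\item Uhlmann's theorem~\cite{uhlmann}: $F(\rho,\tau)$ is the maximum of $|\langle\psi|\phi\rangle|$ over all purifications $|\psi\rangle$ of $\rho$ and $|\phi\rangle$ of $\tau$ on a common space. By scaling, this holds for any traces.
\item Monotonicity: $\tau\leq\tau'$ implies $F(\rho,\tau)\leq F(\rho,\tau')$. This follows from $F(\rho,\tau)=\tr\sqrt{\sqrt\rho\,\tau\sqrt\rho}$ and the operator monotonicity of the square root.
\end{enumerate}

\subsection{Smooth entropy measures}

We recall the definitions of~\cite{abjt}, writing the max-divergence as an operator inequality with $\lambda>0$.

\begin{definition}\label{def:smooth}
Let $\rho_{AB}\in\cS_\circ(AB)$ and $\eps\in[0,1]$. The globally smoothed max-information and conditional min-entropy are
\begin{align}
I_{\max}^{\eps,P}(A;B)_\rho&:=\inf\big\{\log\lambda:\ \tilde\rho_{AB}\leq\lambda\,\rho_A\otimes\sigma_B,\ P(\rho_{AB},\tilde\rho_{AB})\leq\eps\big\}\,,\\
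H_{\min}^{\eps,P}(A|B)_\rho&:=\sup\big\{-\log\lambda:\ \tilde\rho_{AB}\leq\lambda\,1_A\otimes\rho_B,\ P(\rho_{AB},\tilde\rho_{AB})\leq\eps\big\}\,.
\end{align}
The first optimization is over $\tilde\rho_{AB}\in\cS_\circ(AB)$ and $\sigma_B\in\cS_\circ(B)$, and the second over $\tilde\rho_{AB}\in\cS_\bullet(AB)$. The partially smoothed measures $I_{\max}^{\eps,P}(\dot A;B)_\rho$ and $H_{\min}^{\eps,P}(A|\dot B)_\rho$ are obtained by adding the constraints $\tilde\rho_A=\rho_A$ and $\tilde\rho_B\leq\rho_B$, respectively.
\end{definition}

Adding a constraint shrinks the feasible set, so that
\begin{align}\label{eq:easy}
I_{\max}^{\eps,P}(\dot A;B)_\rho\geq I_{\max}^{\eps,P}(A;B)_\rho
\qquad\text{and}\qquad
H_{\min}^{\eps,P}(A|\dot B)_\rho\leq H_{\min}^{\eps,P}(A|B)_\rho\,.
\end{align}


\section{Relation between partial and global smoothing}\label{sec:equi}

\subsection{Equivalence}

The following theorem is the converse to Eq.~\eqref{eq:easy}.

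\begin{theorem}\label{thm:main}
Let $\rho_{AB}\in\cS_\circ(AB)$, $\eps\in[0,1)$, $t>0$, and let $\eta\in[0,1]$ satisfy
\begin{align}\label{eq:eta}
\sqrt{1-\eta^2}\leq\frac{1-\eps^2}{1+t}\,.
\end{align}
Then
\begin{align}
I_{\max}^{\eta,P}(\dot A;B)_\rho&\leq I_{\max}^{\eps,P}(A;B)_\rho+\log\Big(1+\frac1t\Big)\,,\label{eq:new-I}\\
H_{\min}^{\eta,P}(A|\dot B)_\rho&\geq H_{\min}^{\eps,P}(A|B)_\rho-\log\frac1t\,.\label{eq:new-H}
\end{align}
In particular, for $\delta>0$ these bounds hold with $t=\delta^2/2$ whenever $\sqrt{2\eps^2+\delta^2}\leq\eta\leq1$. The choice $\eta=2\eps+\delta\leq1$ implies Eqs.~\eqref{eq:old-I} and~\eqref{eq:old-H}.
\end{theorem}

We look for an operator $K$ on $A$ that brings the marginal $\tilde\rho_A$ of a smoothed state below $\rho_A$, without amplifying $\rho_A$ itself by more than $1/t$. Both requirements follow from a single inequality for $\tilde\rho_A+t\rho_A$.

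\begin{lemma}\label{lem:filter}
Let $\rho_{AB}\in\cS_\circ(AB)$, $\tilde\rho_{AB}\in\cS_\bullet(AB)$ and $t>0$. Then there is an operator $K$ on $A$ with
\begin{align}\label{eq:filter}
K(\tilde\rho_A+t\rho_A)K^\dagger\leq\rho_A
\qquad\text{and}\qquad
F\big(\rho_{AB},K\tilde\rho_{AB}K^\dagger\big)\geq\frac{F(\rho_{AB},\tilde\rho_{AB})^2}{1+t}\,.
\end{align}
\end{lemma}

\begin{proof}
By Uhlmann's theorem, choose purifications of $\rho_{AB}$ and $\tilde\rho_{AB}$ on $ABC$ whose overlap is the fidelity. Arrange their coefficients in matrices $X$ and $Y$, with rows labelled by a basis of $A$ and columns by a basis of $BC$. Then
\begin{align}
XX^\dagger=\rho_A\,,\qquad YY^\dagger=\tilde\rho_A\,,\qquad\tr[XY^\dagger]=F(\rho_{AB},\tilde\rho_{AB})\,.
\end{align}
Define
\begin{align}
M:=\tilde\rho_A+t\rho_A\qquad\text{and}\qquad K:=XY^\dagger M^{-1}\,.
\end{align}
Since $YY^\dagger\leq M$, the range of $Y$ lies in the support of $M$, and $M^{-1/2}Y$ is a contraction. Hence $KM=XY^\dagger$ and
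\begin{align}
KMK^\dagger=X\big(Y^\dagger M^{-1}Y\big)X^\dagger\leq XX^\dagger=\rho_A\,,
\end{align}
which is the first claim. Next, $KY$ is the coefficient matrix of a purification of $K\tilde\rho_{AB}K^\dagger$, and $YX^\dagger=MK^\dagger$. Uhlmann's theorem and the Cauchy--Schwarz inequality for $KM^{1/2}$ and $M^{1/2}$ therefore give
\begin{align}
F\big(\rho_{AB},K\tilde\rho_{AB}K^\dagger\big)\geq\big|\tr[KYX^\dagger]\big|=\tr[KMK^\dagger]\geq\frac{|\tr[KM]|^2}{\tr[M]}\,.
\end{align}
As $\tr[KM]=\tr[XY^\dagger]=F(\rho_{AB},\tilde\rho_{AB})$ and $\tr[M]\leq1+t$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Suppose that $\tilde\rho_{AB}\in\cS_\bullet(AB)$ satisfies $P(\rho_{AB},\tilde\rho_{AB})\leq\eps$ and $\tilde\rho_{AB}\leq\lambda\,\rho_A\otimes\sigma_B$ for some $\sigma_B\geq0$. Take $K$ from Lem.~\ref{lem:filter} and put $\bar\rho_{AB}:=K\tilde\rho_{AB}K^\dagger$. By Eqs.~\eqref{eq:filter} and~\eqref{eq:eta},
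\begin{align}\label{eq:three}
\bar\rho_A\leq\rho_A\,,\qquad
\bar\rho_{AB}\leq\lambda\,K\rho_AK^\dagger\otimes\sigma_B\leq\frac\lambda t\,\rho_A\otimes\sigma_B\,,\qquad
P(\rho_{AB},\bar\rho_{AB})\leq\eta\,.
\end{align}
For $\sigma_B=1_B$, this says that $\bar\rho_{AB}$ is feasible for $H_{\min}^{\eta,P}(B|\dot A)_\rho$ with value $-\log(\lambda/t)$. Optimizing over $\tilde\rho_{AB}$ and $\lambda$ proves Eq.~\eqref{eq:new-H}, with the names of the systems exchanged.

For the max-information, $\tilde\rho_{AB}$ and $\sigma_B$ are normalized, so taking traces gives $\lambda\geq1$. We restore the missing part of the marginal by setting
\begin{align}
\hat\rho_{AB}:=\bar\rho_{AB}+(\rho_A-\bar\rho_A)\otimes\sigma_B\,.
\end{align}
This is a state with $\hat\rho_A=\rho_A$. Since $\hat\rho_{AB}\geq\bar\rho_{AB}$, monotonicity of the fidelity gives $P(\rho_{AB},\hat\rho_{AB})\leq\eta$. Moreover,
\begin{align}
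\hat\rho_{AB}\leq\Big(\frac\lambda t+1\Big)\rho_A\otimes\sigma_B\leq\lambda\Big(1+\frac1t\Big)\rho_A\otimes\sigma_B\,,
\end{align}
and optimizing over $\tilde\rho_{AB}$, $\sigma_B$ and $\lambda$ proves Eq.~\eqref{eq:new-I}.

Finally, let $f$ denote the right-hand side of Eq.~\eqref{eq:eta}. Then $1-f^2\leq2(1-f)\leq2\eps^2+2t$, so Eq.~\eqref{eq:eta} holds whenever $\eta^2\geq2\eps^2+2t$. For $t=\delta^2/2$ this includes $\eta=2\eps+\delta$, and both correction terms are at most $\log\frac{2+\delta^2}{\delta^2}$.
\end{proof}

Although the proof does not need it, the choice of $K$ has a simple explanation. The relation $KM=XY^\dagger$ is the normal equation for minimizing $\|X-KY\|_2^2+t\|KX\|_2^2$. Thus $K$ moves the purification of $\tilde\rho_{AB}$ as close as possible to that of $\rho_{AB}$, subject to a penalty for amplifying $\rho_A$.

\subsection{Optimality of the smoothing parameter}

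By taking $t$ small, Thm.~\ref{thm:main} gives dimension-independent corrections for every $\eta>\eps\sqrt{2-\eps^2}$. Below this value there are none. For the min-entropy, the same threshold is already visible in the second-order expansion for pure states of Abdelhadi and Renes~\cite[Thm.~11]{ar}. The following one-shot example covers both measures.

\begin{proposition}\label{prop:tight}
Let $0<\eps<1$ and $0\leq\eta<\eps\sqrt{2-\eps^2}$. Then there are $c>0$ and, for every $d\geq1$, a pure state $\rho_{AB}$ with local dimensions $d+1$ such that
\begin{align}
I_{\max}^{\eps,P}(A;B)_\rho&\leq-\log(1-\eps^2)\,,&I_{\max}^{\eta,P}(\dot A;B)_\rho&\geq\log(c^2d)\,,\\
H_{\min}^{\eps,P}(A|B)_\rho&\geq\log(1-\eps^2)\,,&H_{\min}^{\eta,P}(A|\dot B)_\rho&\leq-\log(c^2d)\,.
\end{align}
\end{proposition}

\begin{proof}
Put $p:=\eps^2$ and $c:=\big(\sqrt{1-\eta^2}-(1-p)\big)/p$, which is positive by assumption. Let $\rho_{AB}=|\psi\rangle\langle\psi|$ with
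\begin{align}
|\psi\rangle:=\sqrt{1-p}\,|00\rangle+\sqrt p\,|\Phi\rangle\,,\qquad|\Phi\rangle:=\frac1{\sqrt d}\sum_{i=1}^d|ii\rangle\,.
\end{align}
This state is symmetric, so we may exchange $A$ and $B$ in the min-entropies. The state $|00\rangle\langle00|$ is at distance $\eps$ from $\rho_{AB}$ and is at most $(1-p)^{-1}\rho_A\otimes|0\rangle\langle0|\leq(1-p)^{-1}\rho_A\otimes1_B$. This gives the two bounds on the left.

A feasible point of either partially smoothed problem satisfies $\tilde\rho_A\leq\rho_A$ and $\tilde\rho_{AB}\leq\lambda\,\rho_A\otimes1_B$. These imply $\langle00|\tilde\rho_{AB}|00\rangle\leq1-p$ and $\langle\Phi|\tilde\rho_{AB}|\Phi\rangle\leq\lambda p/d$, respectively. By the triangle inequality for vectors,
\begin{align}
\sqrt{1-\eta^2}\leq F(\rho_{AB},\tilde\rho_{AB})=\big\|\tilde\rho_{AB}^{1/2}|\psi\rangle\big\|\leq1-p+p\sqrt{\lambda/d}\,.
\end{align}
Hence $\lambda\geq c^2d$, which gives the two bounds on the right.
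\end{proof}


\section{Outlook}

Theorem~\ref{thm:main} and Prop.~\ref{prop:tight} identify the worst-case price of constraining one marginal: up to arbitrarily small slack, the fidelity $\sqrt{1-\eps^2}$ is replaced by its square. For particular states the price can be smaller~\cite{ar}, so our bounds do not determine the second-order expansions asked for in~\cite{abjt}. It would be interesting to see whether keeping the quantity $\tr[KMK^\dagger]$ in Lem.~\ref{lem:filter}, instead of bounding it by the Cauchy--Schwarz inequality, helps with that question.


\appendix

\section{Classical setting}\label{app:classical}

This appendix is independent of the main text. Let $p_{XY}$ be a probability distribution. We now optimize over (sub-normalized) distributions in Def.~\ref{def:smooth}, and replace $P$ by the generalized trace distance. For normalized $p$ and sub-normalized $\tilde p$ this distance is $T(p,\tilde p)=\max_S\big(p(S)-\tilde p(S)\big)$, where $S$ ranges over events. As in~\cite{abjt}, let $D_s^\eps(p\|q):=\inf\{a:p(\{p>2^aq\})<\eps\}$ and
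\begin{align}
I_s^\eps:=D_s^\eps(p_{XY}\|p_X\times p_Y)\,,\qquad H_s^\eps:=-D_s^\eps(p_{XY}\|1_X\times p_Y)\,.
\end{align}

\begin{proposition}
For $\eps,\delta\in(0,1)$ we have
\begin{align}
I_s^{\eps+\delta}-\log\frac1\delta&\leq I_{\max}^{\eps,T}(\dot X;Y)_p\leq\max\{I_s^\eps,0\}\,,\\
H_s^{\eps/(1-\delta)}+\log\frac1\delta&\geq H_{\min}^{\eps,T}(X|\dot Y)_p\geq H_s^\eps\,.
\end{align}
\end{proposition}

These bounds imply the one-shot inequalities of~\cite[Thm.~1]{abjt}, with one proviso. The upper bound $I_s^\eps+1$ stated there requires $I_s^\eps\geq-1$, since the max-information is non-negative. The proof uses standard truncation arguments, and its last step is taken from the appendix of~\cite{ar}.

\begin{proof}
We start with the left-hand inequalities. Let $T(p,\tilde p)\leq\eps$, so that $p(S)\leq\eps+\tilde p(S)$ for every $S$.

If $\tilde p\leq\lambda\,p_X\times q_Y$ for a distribution $q_Y$, take $S:=\{p>(\lambda/\delta)\,p_X\times p_Y\}$. On $S$ we have $p_X(x)<(\delta/\lambda)\,p_{X|Y}(x|y)$, and so $\sum_{x:(x,y)\in S}p_X(x)<\delta/\lambda$ for every $y$. Thus $\tilde p(S)<\delta$ and $p(S)<\eps+\delta$, which gives $I_s^{\eps+\delta}\leq\log(\lambda/\delta)$.

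If $\tilde p\leq\lambda\,1_X\times p_Y$, take $S:=\{p>(\lambda/\delta)\,1_X\times p_Y\}$. Either $S$ is empty or $\tilde p(S)<\delta\,p(S)$. In both cases $p(S)<\eps/(1-\delta)$, which gives $-H_s^{\eps/(1-\delta)}\leq\log(\lambda/\delta)$.

We turn to the right-hand inequalities. If $\log\lambda>-H_s^\eps$, then deleting the entries of $p$ that exceed $\lambda\,1_X\times p_Y$ removes mass less than $\eps$ and leaves a feasible point for the min-entropy.

If $\log\lambda>\max\{I_s^\eps,0\}$, then deleting the entries that exceed $\lambda\,p_X\times p_Y$ likewise leaves some $\bar p\leq\lambda\,p_X\times p_Y$ with $T(p,\bar p)<\eps$. For each $x$, the row $\bar p(x,\cdot)$ has mass at most $p_X(x)$, while $\lambda\,p_X(x)p_Y(\cdot)$ has mass at least $p_X(x)$. Some convex combination of the two therefore has mass exactly $p_X(x)$. These rows form a distribution $\hat p$ with $\hat p_X=p_X$ and $\bar p\leq\hat p\leq\lambda\,p_X\times p_Y$. As $T(p,\hat p)\leq T(p,\bar p)$, it is feasible for the max-information.
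\end{proof}


\end{document}
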